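# MATCHING INFORMATION BOUNDS FOR BLOCK DIAGONAL MATRICES WITH A REPEATED GAUSSIAN BLOCK

Claude

*Autonomous unpublished manuscript*

***Abstract*—When one random matrix is reused on every segment of a signal, its performance depends on how diverse the segments are. We identify the notion of diversity that is both necessary and sufficient for such measurements to be informative. For every signal distribution with finite second moment, the mutual information captured by a repeated Gaussian block in white Gaussian noise equals, up to a universal constant factor, a rate–distortion function whose distortion is the log-determinant of the conditional Gram matrix of the segments. The dimensions and the signal-to-noise ratio are unrestricted, and the formula extends to all centered Gaussian measurement matrices with correlated entries. For every finite signal class $T$, we then determine, up to a factor of order $\log\log|T|$, how many rows the block needs for each signal to be identified with probability $3/4$ by a computationally unrestricted decoder. An example shows that this factor cannot be removed from our criterion.**

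***Index Terms*—Compressive Sensing, block diagonal matrices, signal diversity, mutual information, rate–distortion theory.**

## I. Introduction

Many sensing devices cannot mix all of their data at once. Instead they apply one small operator to successive pieces of it. Let $x\in\mathbb R^{NJ}$ consist of components $x_1,\dots,x_J\in\mathbb R^N$, and suppose that we record

$$y_j=\widetilde\Phi x_j+z_j,\qquad j=1,\dots,J. \tag{1}$$

The $M\times N$ block $\widetilde\Phi$ and the noise vectors have independent standard Gaussian entries and are independent of $x$. Other variances can be absorbed into the signal. The overall operator $\Phi=\mathrm{diag}(\widetilde\Phi,\dots,\widetilde\Phi)$ is block diagonal with repeated blocks. We identify $x$ with the $J\times N$ matrix $X$ whose rows are the $x_j^T$.

For a single signal, Rozell, Yap, Park and Wakin showed that the behavior of $\Phi$ is governed by the Gram matrix $XX^T$. For a nonzero matrix $G\succeq0$, put $\Lambda(G)=(\mathrm{tr}\,G)^2/\mathrm{tr}(G^2)$.

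**Lemma I.1.** [1] *Fix $x\neq0$ and let $J\ge2$. For $0\le\epsilon\le16/\sqrt J$,*
$$\Pr\left(\left|M^{-1}\|\Phi x\|_2^2-\|x\|_2^2\right|>\epsilon\|x\|_2^2\right)\le2\exp\left(-M\Lambda(XX^T)\epsilon^2/256\right).$$

The diversity $\Lambda$ equals $1$ for parallel components and $J$ for orthogonal components of equal energy. The paper [1] ends by asking which signal *classes* are diverse enough for a repeated block to work well.

Subsequent work gives sufficient conditions or treats particular models. Eftekhari et al. [2], using the chaos bounds of [3], proved the Restricted Isometry Property (RIP) of order $K$ when $MJ\gtrsim\gamma^2K\log^2K\log^2(NJ)$, where $\gamma$ is the block coherence of the sparsity basis. For fixed $J$ and growing $M,N$, there are replica predictions for jointly sparse signals [4] and exact asymptotics for convex estimators [5].

More is known about dense i.i.d. Gaussian matrices. Their limiting mutual information is known for i.i.d. signals [6]. For arbitrary priors, Jalal et al. [7] showed that approximate covering numbers determine the number of measurements up to a logarithm of the signal-to-noise ratio. Euclidean covering numbers cannot play this role for a repeated block, and neither can the values of $\Lambda$. Section III gives two classes that agree in both respects and need very different numbers of rows.

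We answer the question of [1] with information and recoverability as the measures of performance. Our main result, Theorem II.1, states that whenever $\mathbf E\|X\|_F^2<\infty$,

$$I(X;y\mid\widetilde\Phi)\ \asymp\ \inf_U\left\{I(X;U)+\frac M2\,\mathbf E\log\det\big(\mathrm{Id}+G(X|U)\big)\right\} \tag{2}$$

with universal constants. Here $U$ ranges over all side information about $X$, and $G(X|U)$ is the expected Gram matrix of $X-\mathbf E[X|U]$ given $U$.

The upper bound in (2) is elementary. The lower bound says that a repeated block can be uninformative for only one reason: after a short description of the signal, what remains has a Gram matrix with few large eigenvalues. Every centered Gaussian matrix can be written as a repeated row acting on a linear image of the signal. Hence (2) also covers Gaussian Toeplitz, circulant and distinct-block systems. We know of no earlier two-sided bound for these systems that holds for arbitrary priors with dimension-free constants.

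Theorem II.2 converts (2) into an explicit criterion for finite classes. It concerns recovery of each fixed signal with probability $3/4$. We do not claim a uniform embedding such as the RIP, or an efficient decoder.

## II. Main result

All logarithms are natural, $H$ denotes entropy, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. Besides standard information inequalities [8], we need the matrix form of the I-MMSE identity.

**Lemma II.1.** [9], [10] *Let $v$ be a random vector with finitely many values and let $z$ be an independent standard Gaussian vector. For $P\succ0$,*
$$\nabla_P\,I(v;P^{1/2}v+z)=\tfrac12\,\mathbf E\,\mathrm{Cov}(v\mid P^{1/2}v+z).$$

For a random $J\times N$ matrix $X$, define
$$G(X)=\mathbf E\,(X-\mathbf EX)(X-\mathbf EX)^T .$$
If $U$ is jointly distributed with $X$, let $X_u$ have the conditional law of $X$ given $U=u$, and write $G(X|U)=G(X_U)$. Let $\mathcal I_M(X)$ and $\mathcal R_M(X)$ denote the left and right sides of (2).

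**Theorem II.1.** *For all $J,N,M\ge1$ and every random $J\times N$ matrix $X$ with $\mathbf E\|X\|_F^2<\infty$, the measurements (1) satisfy*
$$10^{-7}\,\mathcal R_M(X)\le\mathcal I_M(X)\le\mathcal R_M(X).$$

**Corollary II.1.** *Let $A$ be a matrix with centered, jointly Gaussian entries, $x$ a random vector with finite second moment, and $z$ standard Gaussian noise, all three independent. Put $\mathcal A(\Sigma)=\mathbf E[A\Sigma A^T]$. Then $I(x;Ax+z\mid A)$ lies between $10^{-7}$ and $1$ times*
$$\inf_U\left\{I(x;U)+\tfrac12\,\mathbf E\log\det\big(\mathrm{Id}+\mathcal A(\mathrm{Cov}(x|U))\big)\right\}.$$

Next let $T\subset\mathbb R^{J\times N}$ be finite, with $|T|\ge2$. We call $T$ *identifiable* from an experiment if some decoder, possibly randomized, returns $X$ with probability at least $3/4$ for every $X\in T$. Let $M^*(T)$ be the least $M$ for which $T$ is identifiable from $(\widetilde\Phi,y)$, where the probability includes the draw of $\widetilde\Phi$. For $S\subset T$, write $G_S=G(X)$ with $X$ uniform on $S$, and define

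$$\mu(T)=\max_{S\subset T,\ |S|\ge2}\ \frac{\log|S|}{\log\det(\mathrm{Id}+G_S)} .$$

**Theorem II.2.** *There is a universal constant $C$ such that, for every finite class $T$ with $|T|\ge2$ measured as in (1),*
$$\tfrac13\,\mu(T)\le M^*(T)\le C\,(1+\mu(T))\log\log(8|T|).$$
*Moreover, there are arbitrarily large classes with $\mu(T)\le12$ and $M^*(T)\ge C^{-1}\log\log(8|T|)$.*

The proofs work with one row at a time. For a $J\times J$ matrix $P\succeq0$, an *observation with precision $P$* is a pair
$$O=(\phi,\ P^{1/2}X\phi+z),$$
where $\phi$ and $z$ are standard Gaussian vectors, independent of each other and of all variables introduced earlier. Put
$$F(X,P)=I(X;O),\qquad\mathcal E(X,P)=\mathbf E\,\mathrm{Cov}(X\phi\mid O),\qquad R(X,p)=\mathcal R_1(\sqrt p\,X).$$
A scalar precision $p$ means $p\,\mathrm{Id}$. We write $F(X,P|U)=\mathbf EF(X_U,P)$, where $P$ may depend on $U$, and similarly for $\mathcal E$. We use the following facts throughout.

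(a) We have $F(BX,P)=F(X,B^TPB)$, and $F$ is unchanged by translating $X$. An observation of lower precision can be simulated from one of higher precision by applying a linear map and adding independent noise. Thus $F$ increases and $\mathcal E$ decreases with $P$.

(b) For deterministic $P$, the chain rule gives $F(X,P)-F(X,P|U)=I(U;O)\ge0$.

(c) The Gaussian maximum entropy bound, followed by Jensen's inequality in $\phi$, gives
$$F(X,P)\le\tfrac12\log\det(\mathrm{Id}+P^{1/2}G(X)P^{1/2})\le\tfrac12\mathrm{tr}(PG(X)).$$

(d) For finitely supported $X$, Lemma II.1 gives $\nabla_PF=\frac12\mathcal E$. Together with (a), this yields $\mathrm{tr}\,\mathcal E(X,1)\le2F(X,1)$.

(e) Suppose $X$ has finite support and $\psi$ is a continuous function of laws on that support. Then $\inf_U\mathbf E\psi(X_U)$ is the convex envelope of $\psi$ at the law of $X$. By Carathéodory's theorem it is attained by a finitely valued $U$. Since $I(X;U)=H(X)-\mathbf EH(X_U)$, this applies to $R(X,p)$.

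Two lemmas, proved in the appendix, carry most of the argument. The first bounds $R$ by the information accumulated over all noise levels.

**Lemma II.2.** *If $X$ has finite support, then for all $p>0$,*
$$R(X,p)\le86\int_0^pF(X,q)\,\frac{dq}q .$$

At high signal-to-noise ratio this integral can be far larger than $F(X,p)$. The second lemma lets us remove the loss. It says that once one observation has been made, increments of information at a coarse scale are controlled by increments at the fine scale.

**Lemma II.3.** *Let $X$ have finite support and let $O_0$ be an observation with precision $1$. For $0<p\le1$ and $0\prec P\preceq\mathrm{Id}$,*
$$F(X,p\,|O_0)-F(X,pP\,|O_0)\le2\left[F(X,\tfrac12)-F(X,\tfrac12P)\right].$$

Lemma II.3 is proved by perturbing the measuring row. The same idea underlies Flanders' theorem on matrix spaces of bounded rank and the comparison of rank with noncommutative rank [11], [12]. We combine the two lemmas by passing to the minimizer of a penalized entropy functional, a device used by Gowers, Green, Manners and Tao in their proof of Marton's conjecture [13].

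*Proof of Theorem II.1:*

As in [1], stack the rows of $\widetilde\Phi$ into one vector and replace $X$ by $\mathrm{Id}_M\otimes X$. This replaces $G(X|U)$ by $\mathrm{Id}_M\otimes G(X|U)$, so we may assume $M=1$. By (b), (c) and data processing,
$$F(X,1)\le I(X;U)+\tfrac12\mathbf E\log\det(\mathrm{Id}+G(X|U))$$
for every $U$. This is the upper bound. The lower bound takes three steps, and in the first two $X$ has finite support.

*Step 1: irreducible signals.* Set $\eta=10^{-6}$. For side information $U$ and a matrix $P=P(U)$ with $0\prec P\preceq\mathrm{Id}$, define
$$\mathrm{cost}(U,P)=I(X;U)+\tfrac12\mathbf E\log\det P^{-1},$$
$$V(U,P)=\eta\,\mathrm{cost}(U,P)+F(X,P|U)+F(X,\tfrac12P|U).$$
Call $X$ *irreducible* if $V$ is minimized by constant $U$ and $P=\mathrm{Id}$. We show that an irreducible $X$ satisfies

$$R(X,1)\le\eta^{-1}F(X,1). \tag{3}$$

Let $O_0$ have precision $1$. For $s\in\{1,\frac12\}$, facts (a) and (b) give $F(X,s)\ge F(X,s|U)\ge F(X,sP|U)$. Irreducibility therefore implies, for all $U$ and $P$,

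$$I(U;O_0)\le\eta\,I(X;U), \tag{4}$$

$$F(X,\tfrac12|U)-F(X,\tfrac12P|U)\le\eta\,\mathrm{cost}(U,P). \tag{5}$$

Fix $U$, and let $O_1$ be a further observation with precision $p\in(0,1]$. The variables $U,O_0,O_1$ are independent given $X$, so

$$F(X,p)=I(O_1;U)+I(O_1;O_0|U)+F(X,p\,|U,O_0). \tag{6}$$

By (a) and (4), the first term is at most $\eta I(X;U)$. Applying (4) to the side information $(U,O_1)$ bounds the second term by
$$I(O_0;U,O_1)\le\eta\,I(X;U,O_1)\le\eta\,I(X;U)+\eta\,F(X,p).$$
For the third term, apply Lemma II.3 to each $X_u$. By (5), (b) and (c),
$$F(X,p\,|U,O_0)\le\tfrac p2\,\mathbf E\,\mathrm{tr}\big(P\,G(X|U)\big)+2\eta\,\mathrm{cost}(U,P).$$

Choose $P=(\mathrm{Id}+\frac p\eta G(X|U))^{-1}$. Since $\lambda/(1+\lambda)\le\log(1+\lambda)$, the trace term is at most $\frac\eta2\mathbf E\log\det P^{-1}$. Hence (6) gives $(1-\eta)F(X,p)\le4\eta\,\mathrm{cost}(U,P)$. Minimizing over $U$,

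$$F(X,p)\le5\eta\,R(X,p/\eta),\qquad0<p\le1. \tag{7}$$

Let $\sigma=\sup_{0<p\le1}F(X,p)/\sqrt p$, which is finite by (c). Lemma II.2 gives $R(X,p)\le172\,\sigma\sqrt p$ for $p\le1$. For $p\le\eta$, inequality (7) then yields
$$F(X,p)/\sqrt p\le860\sqrt\eta\,\sigma=0.86\,\sigma .$$
For $\eta\le p\le1$ we have $F(X,p)/\sqrt p\le1000F(X,1)$. It follows that $\sigma\le1000F(X,1)$, so $R(X,1)\le172000\,F(X,1)$. This proves (3).

*Step 2: decomposition.* For any finitely supported $X$, choose $(U,P)$ minimizing $V$, with $U$ finitely valued. Such a pair exists. Indeed, $F$ is jointly continuous and is bounded by the logarithm of the size of the support. Thus $P$ may be confined to a compact set of positive definite matrices, and (e) applies after minimizing over $P$. Comparison with the trivial choice gives $V(U,P)\le2F(X,1)$.

Each $\widetilde X_u=P(u)^{1/2}X_u$ is irreducible. Suppose instead that some $(U',P')$ improved on the trivial choice for $\widetilde X_u$. On the event $U=u$, we could reveal $U'$ and use the precision $P(u)^{1/2}P'P(u)^{1/2}$. Costs add under this operation, so $V$ would decrease.

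For $G\succeq0$ and $0\prec P\preceq\mathrm{Id}$,
$$\log\det(\mathrm{Id}+G)\le\log\det P^{-1}+\log\det(\mathrm{Id}+P^{1/2}GP^{1/2}).$$
Reveal $U$, followed by the optimal side information for $R(\widetilde X_U,1)$. By (3),
$$R(X,1)\le\mathrm{cost}(U,P)+\mathbf ER(\widetilde X_U,1)\le\eta^{-1}V(U,P)\le2\cdot10^6\,F(X,1).$$

*Step 3: general laws.* Let $X_n$ be finitely valued functions of $X$ with $\epsilon_n=\mathbf E\|X-X_n\|_F^2\to0$. Generate $U$ from $X_n$, so that $I(X;U)=I(X_n;U)$. The inequality $G(X|U)\preceq2G(X_n|U)+2G(X-X_n|U)$ then gives
$$R(X,1)\le2R(X_n,1)+\epsilon_n.$$
Next write $X_n\phi+z$ as the sum of $X\phi+z_1/\sqrt2$ and $(X_n-X)\phi+z_2/\sqrt2$, with $z_1,z_2$ independent standard Gaussian vectors. Information is subadditive over conditionally independent outputs, so
$$F(X_n,1)\le F(X,2)+F(X_n-X,2)\le2F(X,1)+\epsilon_n .$$
Letting $n\to\infty$ gives $R(X,1)\le8\cdot10^6F(X,1)$. ■

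*Proof of Corollary II.1:*

Write $A=\sum_k\phi_kB_k$ with independent standard Gaussian $\phi_k$, and let $X$ have columns $B_kx$. Then $Ax=X\phi$ and $G(X|U)=\mathcal A(\mathrm{Cov}(x|U))$. Also $I(x;U)\ge I(X;U)$, with equality when $U$ is generated from $X$. The infimum therefore equals $\mathcal R_1(X)$, and the mutual information equals $\mathcal I_1(X)$. ■

*Proof of Theorem II.2:*

Suppose $T$ is identifiable from some data, and let $X$ be uniform on $S\subset T$ with $|S|\ge2$. The binary entropy of $1/4$ is less than $0.563$, so Fano's inequality gives

$$I(X;\text{data})\ge\log|S|-\tfrac14\log(|S|-1)-0.563\ge\tfrac16\log|S|. \tag{8}$$

Taking $U$ constant shows that $\mathcal I_M(X)\le\frac M2\log\det(\mathrm{Id}+G_S)$. Hence $M^*(T)\ge\mu(T)/3$.

For the upper bound, write $\mu=\mu(T)$ and let $X$ have any law on $T$. Put
$$Q=\mathrm{Id}+G(X),\qquad\ell=\log\det Q,\qquad\rho(W)=\|Q^{-1/2}(W-\mathbf EX)\|_F^2 .$$
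Order $T$ by increasing $\rho$, and let $\mathrm{rk}(W)$ be the position of $W$. If $S$ is the initial segment ending at $W$, then $\mathrm{tr}(Q^{-1}G_S)\le\rho(W)$. Therefore
$$\log\mathrm{rk}(W)\le\mu\log\det(Q+G_S)\le\mu\,(\ell+\rho(W)).$$
We also have $\mathbf E\rho(X)=\mathrm{tr}(Q^{-1}G(X))\le\ell$. Gibbs' inequality with the weights $\mathrm{rk}^{-4}/\zeta(4)$ now gives
$$H(X)\le4\,\mathbf E\log\mathrm{rk}(X)+\log\zeta(4)\le8\mu\log\det(\mathrm{Id}+G(X))+0.08 .$$
Apply this to each $X_u$, add $I(X;U)$, and minimize over $U$. With $\alpha=10^7(1+16\mu)$, Theorem II.1 shows that every law on $T$ satisfies

$$H(X)-0.08\le(1+16\mu)\,\mathcal R_1(X)\le\alpha\,\mathcal I_1(X). \tag{9}$$

Let $H_m$ be the conditional entropy of $X$ given the first $m$ rows and their measurements. Applying (9) to the posterior laws gives $H_m-0.08\le\alpha(H_m-H_{m+1})$. Hence
$$H_M\le0.08+e^{-M/\alpha}\log|T| ,$$
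which is below $0.247$ once $M\ge\alpha\log(6\log|T|)$.

Every law $\nu$ satisfies $1-\max\nu\le H(\nu)$, so the maximum a posteriori decoder errs with probability at most $H_M$. This holds for every prior on $T$. The minimax theorem then provides one randomized decoder whose error probability is at most $1/4$ at every point of $T$. The last assertion of the theorem is proved in Section III. ■

It is instructive to compare three architectures with the same expected measurement energy: a repeated block, $J$ independent blocks, and a dense $MJ\times NJ$ matrix with entries of variance $1/J$. By Corollary II.1, all three obey (2), with the log-determinant replaced respectively by

$$\log\det(\mathrm{Id}+G)\ \le\ \sum_j\log(1+G_{jj})\ \le\ J\log\left(1+\frac{\mathrm{tr}\,G}J\right).$$

Convexity of $\lambda\mapsto\lambda^{-1}\log(1+\lambda)$ also gives
$$\log\det(\mathrm{Id}+G)\ge\Lambda(G)\log\left(1+\frac{\mathrm{tr}\,G}{\Lambda(G)}\right).$$
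The two extremes of [1] thus reappear. If $\Lambda(G)=J$, the three expressions coincide. If $\Lambda(G)=1$, the repeated block contributes only $M$ effective measurements. The difference is that $G$ now describes the variation *within a subpopulation of signals*, and the least favorable division into subpopulations determines the performance.

Theorem II.1 cannot be made an identity. Take $J=N=3$ and let $X\phi=\omega\times\phi$ be a cross product, with $\omega\sim\mathcal N(0,p\,\mathrm{Id})$. Then $\mathcal I_1=\mathbf E\log(1+p\|\phi\|_2^2)\sim\log p$ as $p\to\infty$. If $\Sigma=\mathrm{Cov}(\omega|U)$, then $G(X|U)=(\mathrm{tr}\,\Sigma)\mathrm{Id}-\Sigma$, so $\det(\mathrm{Id}+G(X|U))\ge\det(\mathrm{Id}+\Sigma)$. Hence $\mathcal R_1\ge I(\omega;\omega+z)=\frac32\log(1+p)$.

The lower bound also fails for general subgaussian blocks. Let $J=M=1$ and let $X$ be uniform on $\{0,L\}^N$. A row of random signs captures at most $\log(N+1)$ nats, while a Gaussian row captures $N\log2$ nats in the limit $L\to\infty$.

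## III. Examples

We first estimate $\mu$ for sparse signals. The proof is in the appendix.

**Lemma III.1.** *Let $\Psi_1,\dots,\Psi_n\in\mathbb R^{J\times N}$ be orthonormal, and suppose that each element of a finite class $T$, $|T|\ge2$, is a combination of at most $K$ of them. Suppose also that $T$ is identifiable from the uncompressed data $\sqrt\tau X+Z$, where $Z$ is a standard Gaussian matrix. Put*
$$\kappa=\max_{|\Omega|\le2K}\Big\|\sum_{i\in\Omega}\Psi_i\Psi_i^T\Big\|_{\rm op}.$$
*Then $\mu(T)\le6(\tau+b\kappa)$ with $b=4\log(2n)$. If $n\le2K$, one may take $b=1$.*

For such a class, Theorem II.2 shows that
$$M=O\big((1+\tau+\kappa\log(2n))\log\log(8|T|)\big)$$
rows suffice. The block coherence of [2] is $\gamma=\sqrt J\max_i\|\Psi_i\|_{\rm op}$, so $\kappa\le2K\gamma^2/J$. The parameter $\kappa$ can be much smaller than this bound when the Gram matrices of different basis elements occupy different directions.

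Our second example shows that the diversity of individual signals does not decide recoverability. Let $N=J$ and $\mathcal C=\{\pm2\sqrt J\}^J$, and put
$$T_1=\{ve_1^T:v\in\mathcal C\},\qquad T_2=\{e_1v^T:v\in\mathcal C\}.$$
These classes are transposes of each other. They have the same pairwise distances, and every signal and every nonzero difference has $\Lambda=1$. By Chebyshev's inequality, both are identifiable from $X+Z$.

For $T_1$, Lemma III.1 applies with $\tau=\kappa=b=1$, so $M^*(T_1)=O(\log 2J)$. For $T_2$, taking $S=T_2$ gives
$$M^*(T_2)\ge\frac{J\log2}{3\log(1+4J^2)}.$$

Finally, we prove the last assertion of Theorem II.2. We use contraction operators on antisymmetric tensors, which are known to separate rank from noncommutative rank [14].

Fix $r\ge2$, and let $N=2r-1$ and $J=\binom Nr=\binom N{r-1}$. For $\omega\in\bigwedge^r\mathbb R^N\cong\mathbb R^J$, define $X_\omega$ by
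$$X_\omega\phi=r^{-1/2}\iota_\phi\omega\in\textstyle\bigwedge^{r-1}\mathbb R^N,$$
where $\iota_\phi$ is contraction with $\phi$. The coordinate tensor indexed by an $r$-set $E$ gives a matrix $\Psi_E$ with entries $\pm r^{-1/2}$ at the positions $(E\setminus\{i\},i)$, $i\in E$. These matrices are orthonormal. Each $(r-1)$-set lies in exactly $r$ sets $E$, so $\sum_E\Psi_E\Psi_E^T=\mathrm{Id}$. Put
$$L=(9J^2)^J,\qquad T=\{X_\omega:\omega\in4\sqrt J\,\{1,\dots,L\}^J\}.$$
By Chebyshev's inequality, rounding the coefficients identifies $T$ from $X+Z$. Lemma III.1 therefore gives $\mu(T)\le12$.

Suppose $M\le r-1$. The kernel of $\widetilde\Phi$ contains $r$ orthonormal vectors, and their wedge product is annihilated by contraction with every row. The linear map $B:\omega\mapsto X_\omega\widetilde\Phi^T$ thus has rank at most $J-1$.

Since $\mathbf E\|B\|_F^2=MJ\le J^2$, we have $\|B\|_{\rm op}\le2J$ with probability at least $3/4$. On this event, all the noiseless outputs have norm at most $8J^2L$. Let $\varphi$ be the standard Gaussian density on the range of $B$. Under the uniform prior, any decoder then succeeds with conditional probability at most
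$$L^{-J}\int\max_\omega\varphi(y-B\omega)\,dy\le L^{-J}\left(1+\frac{16J^2L}{\sqrt{2\pi}}\right)^{J-1}\le\frac1{9J^2}.$$
Here we bounded the maximum by the supremum over a cube containing all the outputs. The overall success probability is less than $3/4$, so $M^*(T)\ge r$. On the other hand, $J\le4^r$ and $\log|T|=J^2\log(9J^2)$, so $\log\log(8|T|)=O(r)$. ■

## IV. Conclusion

For every square-integrable signal in white Gaussian noise, the information captured by a repeated Gaussian block is determined up to a universal factor by the Gram matrices that remain after partial descriptions of the signal. The corresponding formula holds for every centered Gaussian measurement matrix. For a finite class, the number of rows needed to identify each signal is determined, up to an unavoidable factor of order $\log\log|T|$, by the subset whose cardinality is largest relative to its diversity.

Our constant $10^{-7}$ has not been optimized, and the cross product example shows that the best constant is at most $2/3$. It remains open whether similar criteria characterize uniform embeddings, or recovery of continuous classes to a prescribed accuracy.

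## V. Appendix

The proof of Lemma II.2 rests on an estimate at a single scale. It combines Gaussian integration by parts [15] with the usual rotation argument for decoupling a Gaussian chaos [16].

**Lemma V.1.** *Let $X$ be centered and finitely supported, with $G=G(X)\prec\mathrm{Id}$. Suppose that for every $U$,*

$$-\tfrac12\,\mathbf E\log\det\big(\mathrm{Id}-G+G(X|U)\big)\le I(X;U). \tag{10}$$

*Then $\mathrm{tr}\,G\le172\,F(X,1)$.*

*Proof of Lemma V.1:*

Write $t=\mathrm{tr}\,G$ and $h=F(X,1)$.

*Step 1: moment bounds.* Put $m=\mathbf E[X|U]$ and $\Delta=G(X|U)-G\succ-\mathrm{Id}$, and let $\delta=\mathrm{tr}\,\Delta-\log\det(\mathrm{Id}+\Delta)\ge0$. Since $\mathbf E\,\mathrm{tr}\,\Delta=-\mathbf E\|m\|_F^2$, hypothesis (10) reads

$$\mathbf E\|m\|_F^2+\mathbf E\delta\le2I(X;U). \tag{11}$$

Let $D$ be a function of $U$ with $0\preceq D\preceq\mathrm{Id}$. Apply $\log\det(B_1B_2)\le\mathrm{tr}(B_1B_2)-J$ to the positive definite matrices $\mathrm{Id}-D/2$ and $\mathrm{Id}+\Delta$. Using $-s-\log(1-s)\le s^2$ on $[0,\frac12]$, we get
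$$\mathrm{tr}(D\Delta)\le2\delta+\tfrac12\mathrm{tr}\,D.$$
Since $\mathbf E[XX^T|U]=G+\Delta+mm^T$, inequality (11) implies

$$\mathbf E\,\mathrm{tr}(DXX^T)\le\tfrac32\,\mathbf E\,\mathrm{tr}\,D+4I(X;U). \tag{12}$$

*Step 2: a correlation bound.* Let $v=X\phi$. We claim that every finitely valued random vector $k$, coupled with $v$ in any way, satisfies

$$\mathbf E\langle k,v\rangle\le\mathbf E\|k\|_2^2+\tfrac{25}4\,I(k;v)+4h. \tag{13}$$

Let $\pi$ be the law of $k$, set $\theta=4/25$, and define
$$g(w)=\frac1\theta\log\sum_a\pi(a)\exp\left(\theta\langle a,w\rangle-\tfrac\theta2\|a\|_2^2\right),\qquad f(y)=\min_w\left\{g(w)+\tfrac12\|y-w\|_2^2\right\}.$$
The function $g$ is smooth and convex with bounded gradient. Its Moreau envelope $f$ has the same properties, and $0\preceq\nabla^2f\preceq\mathrm{Id}$. The minimizing $w$ satisfies $\nabla f(y)=\nabla g(w)=y-w$. For a standard Gaussian vector $z$, Jensen's inequality gives $\mathbf Eg(\frac52z)\le0$.

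Take $z$ independent of $(X,\phi)$, and put $y=v+z$, $\xi=\nabla f(y)$ and $D=\nabla^2f(y)$. Convexity of $g$ at $w=y-\xi$ gives
$$g(\tfrac52z)\ge g(w)+\langle\xi,\tfrac32z-v+\xi\rangle\ge f(y)+\langle\xi,\tfrac32z-v\rangle .$$
Integration by parts in $z$ and in $\phi$ gives $\mathbf E\langle\xi,z\rangle=\mathbf E\,\mathrm{tr}\,D$ and $\mathbf E\langle\xi,v\rangle=\mathbf E\,\mathrm{tr}(DXX^T)$. Now apply (12) with $U=y$, noting that $I(X;y)\le I(X;\phi,y)=h$. By convexity of $f$,
$$\mathbf Ef(v)\le\mathbf Ef(y)\le\mathbf E\,\mathrm{tr}(DXX^T)-\tfrac32\mathbf E\,\mathrm{tr}\,D\le4h .$$

In the other direction, let $\pi_v$ be the law of $k$ given $v$, and let $\bar k$ be its mean. The Gibbs variational principle gives, for every $w$,
$$g(w)\ge\langle\bar k,w\rangle-\tfrac12\mathbf E\big[\|k\|_2^2\mid v\big]-\theta^{-1}D_{\rm KL}(\pi_v\|\pi).$$
Add $\frac12\|v-w\|_2^2$, minimize over $w$, and take expectations. Since $\mathbf E\|\bar k\|_2^2\le\mathbf E\|k\|_2^2$, we obtain
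$$\mathbf Ef(v)\ge\mathbf E\langle k,v\rangle-\mathbf E\|k\|_2^2-\theta^{-1}I(k;v).$$
This proves (13).

*Step 3: decoupling.* Let $O=(\phi,X\phi+z)$. Draw $X'$ from the posterior given $O$, conditionally independently of $X$. Then $(X',O)$ has the law of $(X,O)$, so $X'$ is independent of $\phi$. Let $\phi'$ be a new standard Gaussian vector. By (d) and (11),
$$\mathbf E\langle X\phi,X'\phi\rangle=t-\mathrm{tr}\,\mathcal E(X,1)\ge t-2h,$$
$$\mathbf E\langle X\phi',X'\phi'\rangle=\mathbf E\|\mathbf E[X|O]\|_F^2\le2h .$$
Put $\phi_\pm=(\phi\pm\phi')/\sqrt2$. Subtracting these two relations and using the symmetry $\phi'\to-\phi'$, we find

$$t-4h\le2\,\mathbf E\langle X\phi_+,X'\phi_-\rangle . \tag{14}$$

Given $\phi_-$, the vector $X\phi_+$ has the law of $v$, and $k=X'\phi_-/4$ takes finitely many values. Moreover, $\mathbf E\|k\|_2^2=t/16$ and
$$I(k;X\phi_+\mid\phi_-)\le I(X';X,\phi,\phi')\le I(X';O)=h .$$
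Apply (13) conditionally on $\phi_-$ and average. This gives $\mathbf E\langle X\phi_+,X'\phi_-\rangle\le t/4+41h$. Together with (14), it yields $t\le172h$. ■

*Proof of Lemma II.2:*

Fix $p>0$, and let $U$ be finitely valued and optimal for $R(X,p)$. For each value $u$, set
$$G_u=G(X_u),\qquad B=(p^{-1}\mathrm{Id}+G_u)^{-1/2},\qquad\widetilde X=B(X_u-\mathbf EX_u).$$
Then $G(\widetilde X)=pG_u(\mathrm{Id}+pG_u)^{-1}\prec\mathrm{Id}$. For any further side information $U'$,
$$\det\big(\mathrm{Id}-G(\widetilde X)+G(\widetilde X|U')\big)=\frac{\det(\mathrm{Id}+pG(X_u|U'))}{\det(\mathrm{Id}+pG_u)} .$$
Revealing $U'$ on the event $U=u$ cannot improve on $U$, so $\widetilde X$ satisfies (10). Since $B^2\preceq p\,\mathrm{Id}$, Lemma V.1 and (a) give
$$\mathrm{tr}\big(pG_u(\mathrm{Id}+pG_u)^{-1}\big)\le172\,F(X_u,p).$$

For $q>p$, use the same $U$ as a candidate for $R(X,q)$. Concavity of the log-determinant and (b) give
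$$R(X,q)-R(X,p)\le86\,\frac{q-p}p\,F(X,p).$$
The function $R(X,\cdot)$ is concave, being an infimum of concave functions, and $0\le R(X,p)\le\frac p2\mathrm{tr}\,G(X)$. Integrating the bound on its right derivative proves the lemma. ■

*Proof of Lemma II.3:*

Fix $0\prec Q\preceq\mathrm{Id}$, and let $\phi_0$ be the row used in $O_0$. From $O_0$ and independent noise, simulate
$$y_0=\sqrt{1-p}\,Q^{1/2}X\phi_0+z_0 ,$$
with $z_0$ standard Gaussian and independent of $(X,\phi_0)$. Let $O_1=(\phi_1,y_1)$ be a new observation with precision $pQ$, and put $\phi=\sqrt{1-p}\,\phi_0+\sqrt p\,\phi_1$. Then $(\phi,(y_0+y_1)/\sqrt2)$ is an observation with precision $Q/2$. It is computed from $O_0$, $O_1$ and independent noise, so
$$\mathcal E(X,\tfrac12Q)\succeq\mathbf E\,\mathrm{Cov}\big(\sqrt{1-p}\,X\phi_0+\sqrt p\,X\phi_1\ \big|\ O_0,O_1\big).$$

The map $(\phi_1,y_1)\to(-\phi_1,-y_1)$ preserves both the joint law and the posterior of $X$. The cross terms on the right therefore have mean zero. Discarding the covariance of the first summand leaves
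$$\mathcal E(X,\tfrac12Q)\succeq p\,\mathcal E(X,pQ\,|O_0).$$
Take $Q_s=P+s(\mathrm{Id}-P)$. Since $\mathrm{Id}-P\succeq0$, fact (d) gives
$$\frac d{ds}F(X,pQ_s|O_0)\le2\,\frac d{ds}F(X,\tfrac12Q_s).$$
Integrating over $0\le s\le1$ completes the proof. ■

*Proof of Lemma III.1:*

Let $X$ be uniform on $S\subset T$, where $|S|\ge2$. For $0<q\le1$, put $Y=\sqrt{\tau q}\,X+Z$, and let $X'$ be a conditionally independent posterior sample given $Y$. Define
$$Z'=Y-\sqrt{\tau q}\,X',\qquad W_q=\sqrt{\tau q}\,(X'-X)=Z-Z',\qquad D=qG_S(\mathrm{Id}+qG_S)^{-1}.$$
By Lemma II.1,
$$I(X;\sqrt\tau X+Z)=\frac14\int_0^1\mathbf E\|W_q\|_F^2\,\frac{dq}q .$$

We have $\mathbf EW_qW_q^T=2\tau q\,\mathbf EG(X|Y)\preceq2\tau q\,G_S$, and hence
$$\mathbf E\langle W_q,(\mathrm{Id}-D)W_q\rangle\le2\tau\,\mathrm{tr}\,D.$$
The pairs $(X,Z)$ and $(X',Z')$ are exchangeable, and $W_q$ involves at most $2K$ of the $\Psi_i$. Therefore
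$$\mathbf E\langle W_q,DW_q\rangle=2\,\mathbf E\langle W_q,DZ\rangle\le\tfrac12\mathbf E\|W_q\|_F^2+2\,\mathbf E\max_{|\Omega|\le2K}\sum_{i\in\Omega}\langle\Psi_i,DZ\rangle^2 .$$

Write $\langle\Psi_i,DZ\rangle=\|D\Psi_i\|_F\,g_i$ with each $g_i$ standard Gaussian. We have $\sum_{i\in\Omega}\|D\Psi_i\|_F^2\le\kappa\,\mathrm{tr}\,D$ and $\mathbf E\max_ig_i^2\le4\log(2n)$. The expected maximum over $\Omega$ is thus at most $b\kappa\,\mathrm{tr}\,D$. If $n\le2K$, the maximum is the full sum, and $b=1$ suffices.

Adding the two estimates gives $\mathbf E\|W_q\|_F^2\le4(\tau+b\kappa)\,\mathrm{tr}\,D$. Since $\int_0^1\mathrm{tr}\,D\,\frac{dq}q=\log\det(\mathrm{Id}+G_S)$, inequality (8) yields
$$\tfrac16\log|S|\le(\tau+b\kappa)\log\det(\mathrm{Id}+G_S).$$
■
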